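# Transitivity of association signs under optimal matching of two studies

Claude

*Autonomous unpublished manuscript*

*Abstract:* One study observes a variable $X$ and some intermediate variables, and another observes the same intermediate variables and an endpoint $Z$. If the studies sample different populations, they can be merged by the matching that minimizes the mean squared distance between the intermediate variables. We ask whether association signs remain transitive in the merged file. For two intermediate variables with a non-negative density association in each population, we show that the four matched variables are non-decreasing functions of two independent uniform variables. Thus the FKG inequality holds across the optimal transport map between totally positive distributions in the plane, and non-decreasing regressions of $X$ and $Z$ on the intermediate variables force a non-negative correlation between $X$ and $Z$. The conclusion cannot be raised to the expectation association. The sign can be reversed with three intermediate variables, with two successive matchings, or with any fixed non-diagonal quadratic distance. For normal populations, Mahalanobis matching restores transitivity in every dimension.

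## 1. Introduction

Separate studies of related variables seldom sample the same population. For example, suppose that a dietary survey finds salt intake $X$ positively associated with systolic and diastolic blood pressure, and that a hospital cohort finds both pressures positively associated with stroke $Z$. The two pressures are positively associated in both studies, but the hospital patients have higher, more variable and differently correlated values. An analyst pairs the records of the two studies so that the pressures are as close as possible overall. Must $X$ and $Z$ be positively associated in the merged file? Or can the pairing itself reverse the sign?

Jiang, Ding and Geng (2014) study the transitivity of four association measures within a single population. Under conditional independence, they show that the signs of the density and distribution associations are transitive, while those of the expectation association and the correlation are not. They contrast their problem with transportability between populations, for which the available quantitative methods need the populations to be similar. We ask how much of the qualitative reasoning survives when no similarity is assumed.

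The pairing described above is constrained statistical matching (Barr and Turner, 1978; Rodgers, 1984; Jauslin and Tillé, 2023). Its population version is quadratic optimal transport (Brenier, 1991). Its dependence structure is understood in special cases. If the populations share a copula, the matching acts on each coordinate separately (Cuesta-Albertos, Rüschendorf and Tuero-Díaz, 1993; Alfonsi and Jourdain, 2014). If one coordinate receives an overwhelming weight, it approaches the matching of successive conditional quantiles (Carlier, Galichon and Santambrogio, 2010). The closest work to ours is Caffarelli (2000). Under conditions that compare the two densities, he uses a maximum principle to show that the optimal map moves every coordinate upward, and he recovers the FKG inequality of Fortuin, Kasteleyn and Ginibre (1971). We know of no earlier result on the signs of associations across the optimal matching of two arbitrary positively dependent distributions.

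In this paper, we show that these signs are determined for two intermediate variables, but not for three. Our main theorem places one qualitative condition on each population, and no condition on how the populations are related. The difficulty is that neither the optimal map nor its inverse need preserve the coordinatewise order. We construct a third pair of coordinates in which the variables of both populations are monotone, and we show that this pair inherits the sign of the density association.

Section 2 defines the association measures and the merged file. Section 3 gives the results for two intermediate variables. Section 4 considers more variables, more studies and other distances. We give two illustrations in Section 5 and discuss open questions in Section 6. The proofs are collected in the Appendix.

## 2. Association measures and optimal matching

All variables have finite second moments, and $r$ denotes the correlation coefficient of two non-degenerate variables. A function of a vector is called non-decreasing if it is non-decreasing in each coordinate.

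**Definition 1.** For a pair $(Y_1,Y_2)$, we say that

1. the *density association* is non-negative if every grouping of the two axes into finitely many intervals gives a table with $p_{ij}p_{kl}\ge p_{il}p_{kj}$ for $i<k$ and $j<l$;
2. the *distribution association* of $Y_2$ on $Y_1$ is non-negative if $F(y_2\mid y_1)$ is non-increasing in $y_1$ for every $y_2$;
3. the *expectation association* of $Y_2$ on $Y_1$ is non-negative if $E(Y_2\mid y_1)$ is non-decreasing.

Condition (1) is total positivity of order two. For a positive smooth density on a rectangle, it is equivalent to $\partial^2\ln f/\partial y_1\partial y_2\ge0$. The form above also covers discrete and mixed variables.

**Definition 2.** A random vector has a *monotone two-factor representation* if it is distributed as $\Psi(U_1,U_2)$, where $U_1,U_2$ are independent uniform variables on $(0,1)$ and every component of $\Psi$ is non-decreasing.

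A vector is *associated* if any two non-decreasing square-integrable functions of it have a non-negative covariance. A pair $(X,Z)$ is *positively quadrant dependent* if $P(X>x,Z>z)\ge P(X>x)P(Z>z)$ for all $x,z$.

**Property 1** (Lehmann, 1966; Esary, Proschan and Walkup, 1967). In Definition 1, (1) implies (2), and (2) implies (3). Condition (2) gives the monotone two-factor representation $Y_1=F^{-1}(U_1)$, $Y_2=F^{-1}(U_2\mid Y_1)$. Any vector with such a representation is associated.

The first study observes $(X,Y)$, where $Y=(Y_1,\ldots,Y_d)$. The second observes $(W,Z)$, where $W=(W_1,\ldots,W_d)$ denotes the same intermediate variables in the second population.

**Definition 3.** An *optimal matching* is a joint distribution of $(Y,W)$ with the given marginals that minimizes $E\|Y-W\|^2$. In the *merged file*, $X$ and $Z$ are drawn independently given $(Y,W)$, from the distributions of $X$ given $Y$ and of $Z$ given $W$.

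The conditional independence here expresses that the pairing uses only the intermediate variables. It gives
$$
\operatorname{cov}(X,Z)=\operatorname{cov}\{E(X\mid Y),\,E(Z\mid W)\}. \tag{1}
$$

**Property 2** (Brenier, 1991). An optimal matching exists. If $Y$ has a density, it is unique, and it is characterized by $W=\nabla\varphi(Y)$ for a convex function $\varphi$. For non-singular centered normal populations, it is $W=SY$ with $S$ symmetric and positive definite.

If $d=1$ and the distribution functions are continuous and strictly increasing, then $W$ is a strictly increasing function of $Y$. Theorems 1 to 3 of Jiang, Ding and Geng (2014) then apply to the merged file without change. The first new case is $d=2$.

## 3. Transitivity of association signs with two intermediate variables

### 3.1 Transitivity from the density association

**Theorem 1** (Density association). *Let $d=2$. If*

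1. *the density association between $Y_1$ and $Y_2$ is non-negative, and*
2. *the density association between $W_1$ and $W_2$ is non-negative,*

*then there is an optimal matching under which $(Y_1,Y_2,W_1,W_2)$ has a monotone two-factor representation. In particular, these four variables are associated.*

For $d=1$, the optimal matching makes both variables non-decreasing functions of one uniform variable. Theorem 1 is the analogue in the plane. If $Y$ has a density and $T=\nabla\varphi$ is the optimal map, the theorem gives
$$
\operatorname{cov}\{\psi(Y),\,\chi(T(Y))\}\ge0
$$
for all non-decreasing $\psi$ and $\chi$ with finite variances. When the two populations coincide, $T$ is the identity and this is the bivariate FKG inequality.

If neither population has a density, there may be several optimal matchings, and the theorem need not hold for all of them. For instance, all matchings have the same cost when $Y_1$ and $W_2$ are constant. For finite tables, ties can be broken by adding small independent normal errors to the coordinates. This preserves conditions (1) and (2) and makes the matching unique. By Lemmas 1 and 2 in the Appendix, every limit as the errors vanish is an optimal matching with the stated representation.

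**Corollary 1.** *Assume the conditions of Theorem 1, and merge the studies by its matching.*

1. *If $E(X\mid y)$ and $E(Z\mid w)$ are non-decreasing, then $r(X,Z)\ge0$.*
2. *If, in addition, $Y$ has a density, $E(X\mid y)$ is strictly increasing in each coordinate, and $E(Z\mid W)$ is not constant, then $r(X,Z)>0$.*
3. *If $F(x\mid y)$ and $F(z\mid w)$ are non-increasing in $y$ and $w$, respectively, then $(X,Z)$ is positively quadrant dependent.*

Each condition can be checked within one study. The monotonicity conditions in (1) and (3) hold, for example, if $\partial^2\ln f(x\mid y)/\partial x\partial y_j\ge0$ and $\partial^2\ln f(z\mid w)/\partial z\partial w_j\ge0$ for $j=1,2$. They are unaffected by strictly increasing transformations of the intermediate variables, as are the conditions of Theorem 1. Hence we may standardize the variables, weight them, or replace them by ranks before matching.

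The conclusion of Corollary 1 is less stringent than its assumptions. The following example shows that it cannot be raised to the expectation association, and hence not to the distribution or density association.

**Example 1.** Let $Y=(2N,N)$ with $N$ uniform on $\{0,1,2,3\}$, and let $W$ be uniform on $\{0,1\}^2$. Both density associations are non-negative. An optimal matching maximizes $E\{N(2W_1+W_2)\}$. Since $2W_1+W_2$ has the same distribution as $N$, the only optimal matching is $N=2W_1+W_2$. For $X=Y_1$ and $Z=W_2$, the successive values of $E(Z\mid x)$ are $0,1,0,1$.

### 3.2 Transitivity from the distribution association

A non-negative distribution association gives each population a monotone two-factor representation of its own. This is not enough for Theorem 1 or Corollary 1.

**Example 2.** Let $N$ and $N'$ be uniform on $\{1,\ldots,6\}$, and let
$$
Y=\big(I(N\in\{2,4,6\}),\,2N\big),\qquad W=\big(I(N'\in\{3,5,6\}),\,2N'\big).
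$$
In both populations, the distribution association of the second coordinate on the first is non-negative. Compared with the matching $N=N'$, a matching with $P(N\ne N')=\delta$ costs at least $4\delta$ more in the second coordinate and saves at most $\delta$ in the first. Thus $N=N'$ is the only optimal matching. For $X=Y_1$ and $Z=W_1$, we obtain $\operatorname{cov}(X,Z)=1/6-1/4$ and $r(X,Z)=-1/3$.

Distribution associations do suffice when $X$ is linked only to the first intermediate variable and $Z$ only to the second.

**Theorem 2** (Distribution association). *Let $d=2$. If*

1. *the distribution association of $Y_2$ on $Y_1$ is non-negative, and*
2. *the distribution association of $W_1$ on $W_2$ is non-negative,*

*then there is an optimal matching under which $(Y_1,W_2)$ is positively quadrant dependent. Under this matching, $r(X,Z)\ge0$ whenever $E(X\mid y)$ is a non-decreasing function of $y_1$ alone and $E(Z\mid w)$ is a non-decreasing function of $w_2$ alone.*

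Example 1 satisfies these conditions too, so this conclusion also cannot be raised to the expectation association.

## 4. Transitivity of association signs under other matchings

### 4.1 Motivating examples

For a normal vector, the density associations $\partial^2\ln f/\partial y_i\partial y_j$, $i\ne j$, are all non-negative exactly when the inverse covariance matrix has non-positive off-diagonal entries. With three intermediate variables, this does not prevent a reversal.

**Example 3.** Let $Y$ and $W$ be centered normal with covariance matrices $\Sigma_Y$ and $\Sigma_W$, where
$$
\Sigma_Y=\begin{pmatrix}7&8&0\\8&10&0\\0&0&1\end{pmatrix},\quad
\Sigma_W=\begin{pmatrix}8&0&0\\0&26&24\\0&24&24\end{pmatrix},\quad\text{and put}\quad
S=\begin{pmatrix}3&-2&-1\\-2&3&2\\-1&2&3\end{pmatrix}.
$$
All density associations are non-negative. The leading principal minors of $S$ are $3,5,8$, and $S\Sigma_YS=\Sigma_W$. Hence the optimal matching is $W=SY$, and
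$$
\operatorname{cov}(Y,W)=\Sigma_YS=\begin{pmatrix}5&10&9\\4&14&12\\-1&2&3\end{pmatrix}.
$$
For $X=Y_3$ and $Z=W_1$, we have $r(X,Z)=-1/\sqrt8$.

By continuity, the reversal persists when both populations are perturbed into Markov chains with strictly positive correlations. The first and third variables are then positively correlated in each population, but negatively correlated across the matching. Appending independent coordinates gives an example for every $d\ge3$.

A reversal is also possible for $d=2$ if the studies are linked through a third population.

**Example 4.** Let $Y$ be standard bivariate normal, and let
$$
V=\begin{pmatrix}2&1\\1&1\end{pmatrix}Y,\qquad
W=\begin{pmatrix}8&-4\\-4&7\end{pmatrix}V=\begin{pmatrix}12&4\\-1&3\end{pmatrix}Y .
$$
Both $(Y,V)$ and $(V,W)$ are optimal matchings. The covariances between the two coordinates of $Y$, $V$ and $W$ are $0$, $3$ and $0$, so all three density associations are non-negative. However, $r(Y_1,W_2)=-1/\sqrt{10}$.

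### 4.2 Transitivity without distributional assumptions

For a positive definite matrix $M$, call a matching *$M$-optimal* if it minimizes $E\{(Y-W)^\top M(Y-W)\}$.

**Theorem 3.** *Let $d=2$ and fix $M$. Theorem 1 holds with "$M$-optimal" in place of "optimal" if and only if $M$ is diagonal. For every non-diagonal $M$, there are two normal populations, each with independent coordinates, whose $M$-optimal matching has $r(Y_1,W_2)<0$ or $r(Y_2,W_1)<0$.*

### 4.3 Transitivity in the normal family

For normal populations, a distance adapted to the populations removes the restriction on $d$.

**Theorem 4.** *Let $Y$ and $W$ be non-singular normal vectors of any dimension, with all density associations non-negative. Let $M=\{c\Sigma_Y+(1-c)\Sigma_W\}^{-1}$ for some $c\in[0,1]$. Under the $M$-optimal matching,*
$$
\operatorname{cov}(Y,W)=\frac1\pi\int_0^1\{t\Sigma_Y^{-1}+(1-t)\Sigma_W^{-1}\}^{-1}\frac{dt}{\sqrt{t(1-t)}}, \tag{2}
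$$
*and $(Y,W)$ is associated. Hence $r(X,Z)\ge0$ if $E(X\mid y)$ and $E(Z\mid w)$ are non-decreasing.*

The integral in (2) is a known formula for the geometric mean of two matrices; see Ando, Li and Mathias (2004). Table 1 summarizes the results.

**Table 1.** Sign in the merged file when $E(X\mid y)$ and $E(Z\mid w)$ are non-decreasing.

| $d$ | Non-negative association in each population | Distance | Is $r(X,Z)\ge0$ guaranteed? |
|---|---|---|---|
| $1$ | none needed | Euclidean | yes |
| $2$ | density | any diagonal $M$ | yes (Theorems 1 and 3) |
| $2$ | distribution, second on first | Euclidean | no (Example 2) |
| $2$ | density | any fixed non-diagonal $M$ | no (Theorem 3) |
| $\ge3$ | density, normal variables | Euclidean | no (Example 3) |
| any | density, normal variables | pooled Mahalanobis | yes (Theorem 4) |

## 5. Illustrations

### 5.1 Pooling two strata: the Yule–Simpson paradox

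Let $Y$ and $W$ describe the same pair of variables in two strata. Mixing the strata can reverse the sign of their association. We can instead pool them by averaging matched records, which gives $V_t=(1-t)Y+tW$. The distributions of $V_t$ form a Wasserstein geodesic. Some shape properties, such as convexity of the support, can be lost along such geodesics (Santambrogio and Wang, 2016). However, $V_t$ is a non-decreasing function of $(Y,W)$, so Theorem 1 gives the following.

**Corollary 2.** *Under the conditions and the matching of Theorem 1, $V_t$ is associated for every $t\in[0,1]$. In particular, its coordinates have a non-negative covariance.*

Take the populations of Example 1 and shift $W$ by $(0,4)$, which does not change the pairing. The mixture with weight $3/4$ on the second stratum has covariance $-25/32$. In contrast, $4V_{3/4}$ is uniform on $(0,12),(2,16),(7,14),(9,18)$, and $V_{3/4}$ has covariance $11/32$. Neither regression in $V_{3/4}$ is monotone, so the sign survives only at the less stringent level.

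### 5.2 A randomized experiment: analysis of responders

Let $Y=(Y_1,Y_2)$ be the potential endpoint and surrogate under control, and let $W$ be the same pair under treatment. Suppose that both have densities. Suppose also that they are related by the optimal matching on some increasing scales, a multivariate form of rank preservation (see Torous, Gunsilius and Rigollet, 2024, for a related assumption).

The conditions of Theorem 2 can be checked in the two arms separately. They imply $E(Y_1\mid W_2>s)\ge E(Y_1)$, and therefore
$$
E(W_1-Y_1\mid W_2>s)\le E(W_1\mid W_2>s)-E(Y_1).
$$
The left side is a principal causal effect (Frangakis and Rubin, 2002). The right side compares the treated responders with all controls. Thus this observable comparison is an upper bound on the effect among responders, whichever scales define the matching.

## 6. Discussion and extensions

We have shown that optimal matching on two intermediate variables carries non-negative density associations to a non-negative correlation, however different the two populations are. This fails for three variables, for two successive matchings, and for non-diagonal quadratic distances.

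Our results concern population distributions and do not address sampling error. They also describe the merged file only. Interpreting its associations as those of actual individuals requires further assumptions, such as rank preservation.

Several questions remain open. We do not know whether Theorem 1 holds when each population has non-negative distribution associations in both directions. Nor do we know whether Corollary 2 extends to the Wasserstein barycenter of three or more strata. Other distances that are sums over the coordinates are natural candidates for an extension, but our proof uses regularity theory for the quadratic distance.

## Appendix

**Lemma 1.** *The class of distributions on $\mathbb R^k$ with a monotone two-factor representation is closed under weak convergence.*

*Proof.* Suppose that $\Psi_n(U_1,U_2)$ converges in distribution, and fix $u\in(0,1)^2$. Each component of $\Psi_n(U)$ is at least its value at $u$ with probability at least $(1-u_1)(1-u_2)$. It is at most that value with probability at least $u_1u_2$. By tightness, the sequence $\Psi_n(u)$ is bounded.

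Take a subsequence that converges at all rational points. Let $\Psi(u)$ be the componentwise supremum of the limits at rational points strictly below $u$ in both coordinates. Then $\Psi$ is non-decreasing, and the subsequence converges to $\Psi$ at its continuity points. The discontinuities of $\Psi$ meet each line parallel to the diagonal in a countable set, so they have measure zero. Hence $\Psi(U)$ has the limiting distribution. $\square$

Let $Q=[0,\pi]^2$. Call a density on $Q$ *regular* if it is the restriction of a positive $C^\infty$ function on $\mathbb R^2$ that is even and $2\pi$-periodic in each coordinate. Subscripts on $\varphi$ denote partial derivatives.

Reflection across the sides of a square is used by Caffarelli (2000) and Jhaveri (2019). We need densities whose reflections are smooth, because otherwise $\varphi$ can fail to be $C^3$ up to the boundary (Jhaveri, 2019).

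**Lemma 2.**

1. *If the two populations converge in mean square, then every sequence of optimal matchings has a weakly convergent subsequence, and every such limit is optimal.*
2. *It suffices to prove Theorem 1, and the first assertion of Theorem 2, when $Y$ and $W$ have regular densities $f$ and $g$.*
3. *In that case the optimal matching is $W=T(Y)$ with $T=\nabla\varphi$, where $\varphi$ is $C^\infty$ on $\mathbb R^2$ and has a positive definite Hessian. The map $T$ is a diffeomorphism of $Q$ onto itself, $T_j(y)=y_j$ when $y_j\in\{0,\pi\}$, and $\varphi_{12}=0$ on the boundary of $Q$.*

*Proof.* (1) The matchings are tight. The minimal costs converge by the triangle inequality for the Wasserstein distance, and the cost is lower semicontinuous under weak convergence.

(2) By part (1), Lemma 1, and the weak closedness of positive quadrant dependence, both conclusions pass to mean-square limits of the populations. Rounding the coordinates to finite grids preserves the density and distribution associations. We may therefore assume finite supports. A common translation and dilation puts them inside $(0,\pi)^2$.

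Now replace each coordinate, independently given its value $c$, by a draw from the density
$$
k_\eta(s\mid c)\propto\exp\{-(\cos s-\cos c)^2/\eta\},\qquad 0\le s\le\pi .
$$
The new populations have regular densities and converge in mean square as $\eta\to0$. The kernel $k_\eta$ is totally positive of order two, since the mixed derivative of its logarithm is $2\eta^{-1}\sin s\sin c\ge0$. Hence the density and distribution associations are preserved by their transitivity along Markov chains (Karlin, 1968; Jiang, Ding and Geng, 2014, Theorems 1 and 2).

(3) We use the following theorem of Cordero-Erausquin (1999), which rests on Caffarelli (1992); see also Ambrosio, Colombo, De Philippis and Figalli (2012, Section 2).

> Let $f$ and $g$ be positive periodic $C^\infty$ functions on $\mathbb R^2$ with equal integrals over a period cell. There is a convex function $\varphi$, unique up to a constant, such that $\varphi(y)-\|y\|^2/2$ is periodic and $\nabla\varphi$ carries $f\,dy$ to $g\,dy$. This function is $C^\infty$, and its Hessian is uniformly positive definite.

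By uniqueness, $\varphi$ is even in each coordinate. Thus $\varphi(y)-\|y\|^2/2$ is symmetric about the lines $y_j=0$ and $y_j=\pi$, and $T_j=y_j$ on these lines. Differentiating along them gives $\varphi_{12}=0$. Since $T_j$ is strictly increasing in $y_j$, we have $T(y)\in Q$ if and only if $y\in Q$. Therefore $T$ restricts to a diffeomorphism of $Q$ that carries $f$ to $g$. It is optimal by Property 2. $\square$

From now until the end of the proof of Theorem 2, $f$ and $g$ are regular. Put $\gamma=-\varphi_{12}$, so that $\gamma^2<\varphi_{11}\varphi_{22}$. For a smooth function $\lambda$ on $Q$ with $\lambda^2<\varphi_{11}\varphi_{22}$, define
$$
a=\frac{\lambda}{\varphi_{22}},\qquad b=\frac{\lambda}{\varphi_{11}},\qquad
D_1=\partial_1+a\,\partial_2,\qquad D_2=b\,\partial_1+\partial_2 ,
$$
where $\partial_j=\partial/\partial y_j$. Then $ab<1$, and
$$
D_1T_2=D_2T_1=\lambda-\gamma,\qquad
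D_1T_1=\varphi_{11}-\frac{\lambda\gamma}{\varphi_{22}},\qquad
D_2T_2=\varphi_{22}-\frac{\lambda\gamma}{\varphi_{11}}. \tag{A.1}
$$
Call a smooth diffeomorphism $\xi=(\xi_1,\xi_2)$ of $Q$ onto itself a *$\lambda$-chart* if
$$
D_2\xi_1=D_1\xi_2=0,\qquad p=D_1\xi_1>0,\qquad q=D_2\xi_2>0 .
$$
In such a chart, $D_1=p\,\partial/\partial\xi_1$ and $D_2=q\,\partial/\partial\xi_2$.

The identity is a $0$-chart, and by (A.1), $T$ is a $\gamma$-chart. For $\lambda=\gamma^+=\max(\gamma,0)$, all of $y_1,y_2,T_1,T_2$ are non-decreasing along both $D_1$ and $D_2$. We shall use a smooth approximation to this choice. The next lemma shows that the density association in a $\lambda$-chart is an elliptic operator in $\lambda$ near $\lambda=0$.

**Lemma 3.** *If $\xi$ is a $\lambda$-chart and $\rho$ is the density of $\xi(Y)$, then*
$$
pq\,\frac{\partial^2\ln\rho}{\partial\xi_1\partial\xi_2}
=K[\lambda]:=\operatorname{tr}\{A(y,\lambda)\nabla^2\lambda\}+\nabla\lambda^\top B(y,\lambda)\nabla\lambda+c(y,\lambda)^\top\nabla\lambda+e(y,\lambda). \tag{A.2}
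$$
*The symmetric matrices $A,B$, the vector $c$ and the scalar $e$ are smooth on $\{(y,\lambda):\lambda^2<\varphi_{11}\varphi_{22}\}$, and are determined by $f$ and $\varphi$ alone. Moreover,*
$$
A(y,0)=\operatorname{diag}(1/\varphi_{11},\,1/\varphi_{22}).
$$

*Proof.* Direct calculation gives
$$
D_1D_2-D_2D_1=(D_1b)\,\partial_1-(D_2a)\,\partial_2=\beta D_2-\alpha D_1,
$$
where
$$
\alpha=-\frac{D_1b+b\,D_2a}{1-ab},\qquad \beta=-\frac{D_2a+a\,D_1b}{1-ab}.
$$
Applying this identity to $\xi_1$ and $\xi_2$, we get $\alpha=D_2\ln p$ and $\beta=D_1\ln q$. Hence, for any smooth $h$,
$$
pq\,\frac{\partial^2h}{\partial\xi_1\partial\xi_2}=(D_1-\beta)D_2h=(D_2-\alpha)D_1h .
$$
The Jacobian determinant of $\xi$ is $pq/(1-ab)$. Thus $\ln\rho=\omega-\ln p-\ln q$, where $\omega=\ln\{f\,(1-ab)\}$. The left side of (A.2) therefore equals
$$
(D_1-\beta)D_2\omega-(D_1-\beta)\alpha-(D_2-\alpha)\beta. \tag{A.3}
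$$
Each of $D_2\omega$, $\alpha$ and $\beta$ is affine in $\nabla\lambda$, with coefficients that are smooth in $(y,\lambda)$. So (A.3) has the form (A.2).

It remains to collect the second derivatives of $\lambda$ at a point where $\lambda=0$. Those in $D_1D_2\omega$ carry the factor $\partial\omega/\partial\lambda=-2\lambda/(\varphi_{11}\varphi_{22}-\lambda^2)$, which vanishes. The terms $-D_1\alpha$ and $-D_2\beta$ contribute $\partial_1^2\lambda/\varphi_{11}$ and $\partial_2^2\lambda/\varphi_{22}$. $\square$

Applying Lemma 3 to the identity and to $T$, we see that the two conditions of Theorem 1 give
$$
K[0]\ge0\quad\text{and}\quad K[\gamma]\ge0\quad\text{on }Q. \tag{A.4}
$$
We now use the classical principle that the maximum of two subsolutions of an elliptic equation is a subsolution. We prove the smoothed form that we need.

Choose a $C^\infty$ probability density on $\mathbb R$ that is symmetric about $1$ and positive exactly on $(0,2)$. Let $m$ be its convolution with $t\mapsto t^+$. Then $m(t)=0$ for $t\le0$, $m(t)=t-1$ for $t\ge2$, and $m''>0$ on $(0,2)$. Define $\lambda_\varepsilon=\varepsilon\,m(\gamma/\varepsilon)$. We have
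$$
(\gamma-\varepsilon)^+\le\lambda_\varepsilon\le\gamma^+,\qquad \|\nabla\lambda_\varepsilon\|\le\|\nabla\gamma\|. \tag{A.5}
$$

**Lemma 4.** *Under (A.4), $\liminf_{\varepsilon\to0}\inf_QK[\lambda_\varepsilon]\ge0$.*

*Proof.* The coefficients in (A.2) and their derivatives are bounded on the compact set $\{(y,\lambda):y\in Q,\ |\lambda|\le|\gamma(y)|\}$. All error terms below are therefore uniform in $y$.

Where $\gamma\le0$, we have $K[\lambda_\varepsilon]=K[0]$. Where $\gamma\ge2\varepsilon$, the function $\lambda_\varepsilon$ and its derivatives agree with those of $\gamma-\varepsilon$, so $K[\lambda_\varepsilon]=K[\gamma]+O(\varepsilon)$.

Where $0<\gamma<2\varepsilon$, put $\theta=m'(\gamma/\varepsilon)\in(0,1)$. Both $\gamma$ and $\lambda_\varepsilon$ are $O(\varepsilon)$, and
$$
\nabla\lambda_\varepsilon=\theta\nabla\gamma,\qquad
\nabla^2\lambda_\varepsilon=\theta\nabla^2\gamma+\varepsilon^{-1}m''(\gamma/\varepsilon)\,\nabla\gamma\nabla\gamma^\top .
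$$
Substituting in (A.2) and using $\theta^2=\theta-\theta(1-\theta)$, we obtain
$$
K[\lambda_\varepsilon]=(1-\theta)K[0]+\theta K[\gamma]+\nabla\gamma^\top R_\varepsilon\nabla\gamma+O(\varepsilon),
$$
where
$$
R_\varepsilon=\varepsilon^{-1}m''(\gamma/\varepsilon)\,A(y,\lambda_\varepsilon)-\theta(1-\theta)\,B(y,0).
$$
For small $\varepsilon$, the matrix $A(y,\lambda_\varepsilon)$ is uniformly positive definite in this region, by Lemma 3.

Fix $\eta>0$. If $\theta(1-\theta)\le\eta$, then $\nabla\gamma^\top R_\varepsilon\nabla\gamma\ge-C\eta$, where $C$ does not depend on $\varepsilon$ or $\eta$. Otherwise $\gamma/\varepsilon$ lies in a compact subinterval of $(0,2)$ that depends only on $\eta$. There $m''$ is bounded away from zero, so $R_\varepsilon$ is positive definite for all small $\varepsilon$. Thus the lower limit is at least $-C\eta$ for every $\eta>0$. $\square$

*Proof of Theorem 1.* By Lemma 2, we may assume regular densities. Take $\lambda=\lambda_\varepsilon$. By (A.5), the gradients of $a$ and $b$ are bounded by a constant $L$, and $1-ab\ge c_0>0$, with $L$ and $c_0$ independent of $\varepsilon$. Since $\gamma=0$ on the boundary of $Q$, both $a$ and $b$ vanish there.

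We first construct a $\lambda$-chart. Let $y_2=H(y_1,s)$ solve $dy_2/dy_1=a(y_1,y_2)$ with $H(0,s)=s$. The bottom and top sides of $Q$ are solution curves, so $H(y_1,\cdot)$ is an increasing diffeomorphism of $[0,\pi]$. Its derivative is
$$
\frac{\partial H}{\partial s}=\exp\int_0^{y_1}(\partial_2a)(t,H(t,s))\,dt\le e^{\pi L}.
$$
Define $\xi_2(y)$ by $H(y_1,\xi_2(y))=y_2$. Then $D_1\xi_2=0$, and
$$
q=D_2\xi_2=(1-ab)\,\partial_2\xi_2\ge c_0e^{-\pi L}.
$$
Define $\xi_1$ in the same way from $dy_1/dy_2=b$. Then $D_2\xi_1=0$ and $p\ge c_0e^{-\pi L}$. Each level set of $\xi_1$ is a curve from the bottom side to the top side, and along it $\xi_2$ increases strictly from $0$ to $\pi$. Hence $\xi$ is a bijection of $Q$ onto itself. It is smooth with a positive Jacobian determinant, so it is a $\lambda$-chart.

Let $\rho_\varepsilon$ be the density of $\xi(Y)$. By Lemmas 3 and 4 and the lower bound on $pq$, there are constants $\delta_\varepsilon\ge0$ with $\delta_\varepsilon\to0$ such that
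$$
\frac{\partial^2\ln\rho_\varepsilon}{\partial\xi_1\partial\xi_2}\ge-\delta_\varepsilon\quad\text{on }Q.
$$
Let $\tilde\xi$ have density proportional to $\rho_\varepsilon(\xi)\exp(\delta_\varepsilon\xi_1\xi_2)$ on $Q$. Its density association is non-negative, so it has a monotone two-factor representation by Property 1. Its total variation distance from $\xi(Y)$ tends to zero.

Now regard
$$
\Phi_\varepsilon=\big(y_1,\ y_2,\ T_1(y)+\varepsilon y_2,\ T_2(y)+\varepsilon y_1\big)
$$
as a function of $\xi$. By (A.5), we have $a\ge0$, $b\ge0$, $\lambda-\gamma+\varepsilon\ge0$ and $\lambda\gamma\le\gamma^2<\varphi_{11}\varphi_{22}$. With (A.1), these inequalities show that $D_1\Phi_\varepsilon$ and $D_2\Phi_\varepsilon$ have non-negative components. Thus $\Phi_\varepsilon$ is non-decreasing in $\xi$, and $\Phi_\varepsilon(\tilde\xi)$ has a monotone two-factor representation.

As $\varepsilon\to0$, $\Phi_\varepsilon(\tilde\xi)$ converges in distribution to $(Y,T(Y))$. Lemma 1 completes the proof. $\square$

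*Proof of Corollary 1.* Result (1) follows from Theorem 1 and equation (1). Result (3) is result (1) applied to $I(X>x)$ and $I(Z>z)$.

For result (2), write $\psi=E(X\mid Y)$ and $\chi=E(Z\mid W)$ as non-decreasing functions of $(U_1,U_2)$. Their conditional covariance given $U_j$ is non-negative, so
$$
\operatorname{cov}(\psi,\chi)\ge\operatorname{cov}\{E(\psi\mid U_j),E(\chi\mid U_j)\},\qquad j=1,2 .
$$
The right side is positive unless one of the two conditional expectations is constant. By monotonicity, such a conditional expectation is constant only if the function is almost surely free of $U_j$. For $\chi$, this cannot hold for both values of $j$. For $\psi$, it cannot hold for either value: by strict monotonicity, $Y$ would then be a non-decreasing function of a single uniform variable, and would have no density. $\square$

*Proof of Theorem 2.* By Lemma 2, we may assume regular densities. For $(s,t)\in Q$, define $\sigma(s,t)$ by $T_2(s,\sigma)=t$, and put $\tau(s,t)=T_1(s,\sigma)$. Then $Y_2=\sigma(Y_1,W_2)$ and $W_1=\tau(Y_1,W_2)$. Implicit differentiation gives
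$$
\frac{\partial\sigma}{\partial t}=\frac1{\varphi_{22}}>0,\qquad
\frac{\partial\tau}{\partial s}=\varphi_{11}-\frac{\gamma^2}{\varphi_{22}}>0,\qquad
\frac{\partial\sigma}{\partial s}=\frac{\gamma}{\varphi_{22}}=-\frac{\partial\tau}{\partial t}.
$$
Let $F(y_2\mid y_1)$ and $G(w_1\mid w_2)$ be the conditional distribution functions in the two populations. The two strict inequalities give
$$
P(W_2\le t\mid Y_1=s)=F(\sigma\mid s),\qquad P(Y_1\le s\mid W_2=t)=G(\tau\mid t).
$$
By conditions (1) and (2),
$$
\frac{\partial}{\partial s}P(W_2\le t\mid Y_1=s)\le f(\sigma\mid s)\frac{\gamma}{\varphi_{22}},\qquad
\frac{\partial}{\partial t}P(Y_1\le s\mid W_2=t)\le-g(\tau\mid t)\frac{\gamma}{\varphi_{22}}.
$$
At every point, at least one of these two derivatives is non-positive. Hence the copula $C(v_1,v_2)$ of $(Y_1,W_2)$ satisfies
$$
\min\left(\frac{\partial^2C}{\partial v_1^2},\ \frac{\partial^2C}{\partial v_2^2}\right)\le0\quad\text{on }(0,1)^2. \tag{A.6}
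$$
Suppose that $C(v_1,v_2)<v_1v_2$ somewhere. For small $\varepsilon>0$, the function
$$
C(v_1,v_2)-v_1v_2+\varepsilon\{v_1(1-v_1)+v_2(1-v_2)\}
$$
has a negative minimum. It is non-negative on the boundary, so the minimum is interior. There both derivatives in (A.6) are at least $2\varepsilon$, a contradiction. This proves positive quadrant dependence.

The last assertion follows from equation (1), because non-decreasing functions of two positively quadrant dependent variables have a non-negative covariance (Lehmann, 1966). $\square$

*Proof of Theorem 3.* A matching is $M$-optimal exactly when $(M^{1/2}Y,M^{1/2}W)$ is an optimal matching. For diagonal $M$, this rescaling preserves the density associations, and Theorem 1 applies.

Suppose that $M_{12}\ne0$, and take $Y\sim N(0,I)$ and $W\sim N(0,\operatorname{diag}(1,4))$. By Property 2, the $M$-optimal matching is $W=SY$ with $MS$ symmetric and positive definite. Since $SS^\top=\operatorname{diag}(1,4)$ and $\det S>0$, there is an angle $\vartheta$ such that
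$$
S=\begin{pmatrix}\cos\vartheta&-\sin\vartheta\\2\sin\vartheta&2\cos\vartheta\end{pmatrix}.
$$
If $\sin\vartheta=0$, the symmetry of $MS$ gives $2M_{12}=M_{12}$, a contradiction. Hence one of $\operatorname{cov}(Y_2,W_1)=-\sin\vartheta$ and $\operatorname{cov}(Y_1,W_2)=2\sin\vartheta$ is negative. $\square$

*Proof of Theorem 4.* We may center both vectors. Choose an invertible $R$ such that $\Sigma_Y=R\Delta_YR^\top$ and $\Sigma_W=R\Delta_WR^\top$, with $\Delta_Y,\Delta_W$ diagonal and $c\Delta_Y+(1-c)\Delta_W=I$. In the coordinates $R^{-1}y$, the distance is Euclidean and the optimal map is $\Delta_W^{1/2}\Delta_Y^{-1/2}$. Hence
$$
\operatorname{cov}(Y,W)=R(\Delta_Y\Delta_W)^{1/2}R^\top .
$$
Formula (2) follows by applying the identity
$$
\sqrt{s_1s_2}=\frac1\pi\int_0^1\left(\frac t{s_1}+\frac{1-t}{s_2}\right)^{-1}\frac{dt}{\sqrt{t(1-t)}}
$$
to each diagonal entry.

For $t\in[0,1]$, the matrix $t\Sigma_Y^{-1}+(1-t)\Sigma_W^{-1}$ is positive definite with non-positive off-diagonal entries, so its inverse has non-negative entries. Thus all covariances of the normal vector $(Y,W)$ are non-negative. A normal vector with this property is associated (Pitt, 1982). The last assertion follows from equation (1). $\square$
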